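\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{,}{,}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\title{\bf Worst-case hazard ratios of finite mixtures with modified proportional hazard rate components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much chain majorization of the mixing proportions $p_i$ and the tilt parameters $\alpha_i$ can raise the hazard rate of a mixture of $n\ge3$ modified proportional hazard rate components, the baseline and the hazard parameter being common. When $p_i\alpha_i$ is constant, the case in which Guo and Yan stated a hazard rate ordering, the worst-case factor lies between $(1+\sqrt{n-1})/2$ and $(1+\sqrt n)/2$. When $p_i\alpha_i^\gamma$ is ordered oppositely to $\alpha_i$, with $\gamma>1$ fixed, it is asymptotic to an explicit multiple of $n^{1/(2\gamma)}$. For $\gamma\ge3$, the latter condition guarantees the hazard rate order if and only if
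$n\le 2+2^{\gamma-2}(\gamma-1)^{\gamma-1}/(\gamma-2)^{\gamma-2}$.
Thus cubic decay of the proportions suffices for ten components but not for eleven, and the exponent must grow like $\log_2n$. The lower bounds use one T-transform, while the upper bounds hold for all doubly stochastic matrices. No exponent guarantees the reversed hazard rate or likelihood ratio order.
\end{abstract}

\section{Introduction}

A population of items made under varying conditions usually splits into subpopulations with different lifetime distributions. Finite mixtures are the standard description of such populations in reliability theory; see \cite{F08}. If the $i$th subpopulation has survival function $\bar F_i$ and proportion $p_i>0$, where $\sum_{i=1}^np_i=1$, a randomly chosen item has survival function $\sum_{i=1}^np_i\bar F_i(x)$. Its hazard rate is an average of the component hazard rates with weights that change over time. For this reason, hazard rates of mixtures are harder to compare than survival functions.

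\cite{AZ17} compared mixtures whose components are stochastically ordered. \cite{NA17} gave criteria for such comparisons in terms of distortion functions. \cite{HF18} applied chain majorization to mixtures from the proportional hazards, proportional reversed hazards and accelerated lifetime families. \cite{SBB22} treated generalized Lehmann components, and \cite{BKB22} and \cite{BKF24} treated location-scale components. \cite{NT22} obtained orderings under vector majorization. \cite{PKP22} studied several semiparametric families, including the proportional odds family. \cite{BTDK24} and \cite{BGSK25} considered multiple-outlier mixtures.

The modified proportional hazard rate (MPHR) model of \cite{BBH18}, with baseline survival function $\bar F$, tilt $\alpha>0$ and hazard parameter $\lambda>0$, has survival function
\[
\bar F(x;\alpha,\lambda)=\frac{\alpha\bar F^\lambda(x)}{1-(1-\alpha)\bar F^\lambda(x)}.
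\]
Fix $\bar F$ and $\lambda$. Let $V=V_n(p,\alpha)$ be the mixture with proportions $p_i$ and tilts $\alpha_i$, and let $W=W_n(q,\beta)$ be the mixture with proportions $q_i$ and tilts $\beta_i$. \citet[Theorem 2(i)]{GY24} proved that $V\le_{\rm st}W$ if $p$ and $\alpha$ are oppositely ordered and $(q,\beta)$ is a T-transform of $(p,\alpha)$. Their Theorem 6 states a hazard rate ordering for every $n$, provided that $p_i\alpha_i$ is constant. It is printed as $V\ge_{\rm hr}W$, but in view of $V\le_{\rm st}W$, only $V\le_{\rm hr}W$ can hold for distinct distributions.

We study how far this comparison can be taken. The two hypotheses just mentioned belong to a single scale, in which $p_i\alpha_i^\gamma$ is ordered oppositely to $\alpha_i$. The first is the case $\gamma=0$, and the second is the equality case of $\gamma=1$. Let $C_n(\gamma)$ be the supremum of the hazard ratio $r_W/r_V$ under this hypothesis, so that the hazard rate order is guaranteed exactly when $C_n(\gamma)=1$. For $n\ge3$ we prove that
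\begin{enumerate}
\item[(i)] $C_n(\gamma)=\infty$ for $0<\gamma<1$, and $(1+\sqrt{n-1})/2\le C_n(1)\le(1+\sqrt n)/2$;
\item[(ii)] $C_n(\gamma)\sim K_\gamma n^{1/(2\gamma)}$ for fixed $\gamma>1$, with an explicit constant $K_\gamma$;
\item[(iii)] for $\gamma\ge3$, $C_n(\gamma)=1$ if and only if $n\le2+\Lambda(\gamma)$, where
\[
\Lambda(\gamma)=2^{\gamma-2}\,\frac{(\gamma-1)^{\gamma-1}}{(\gamma-2)^{\gamma-2}}.
\]
\end{enumerate}
Consequently, the $n$-component ordering of \cite{GY24} fails for every $n\ge3$, by a factor that grows like $\sqrt n/2$. No fixed exponent repairs it for all $n$, and for $n\ge10$ we find the least exponent that does. The works above give conditions for orderings. We know of no earlier result that determines how the size of a violation, or the strength of the necessary hypothesis, depends on the number of components.

Section \ref{s2} contains the definitions and two lemmas. Section \ref{s3} bounds the hazard ratio, and Section \ref{s4} finds the threshold for the hazard rate order. Section \ref{s5} deals with the reversed hazard rate and likelihood ratio orders. Section \ref{s6} concludes.

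\section{Preliminaries}\label{s2}

In this section, we fix the notation and remove the baseline from the problem. The words increasing and decreasing are used in the weak sense. The baseline is assumed to have a positive density on $(0,\infty)$. We write $f_X$, $F_X$, $\bar F_X$ and $r_X$ for the density, distribution, survival and hazard rate functions of a lifetime $X$.

\begin{definition}
We say that $X$ is smaller than $Y$ in the
\begin{enumerate}
\item[\rm(i)] usual stochastic order ($X\le_{\rm st}Y$) if $\bar F_X\le\bar F_Y$;
\item[\rm(ii)] hazard rate order ($X\le_{\rm hr}Y$) if $r_X\ge r_Y$;
\item[\rm(iii)] reversed hazard rate order ($X\le_{\rm rh}Y$) if $F_Y/F_X$ is increasing;
\item[\rm(iv)] likelihood ratio order ($X\le_{\rm lr}Y$) if $f_Y/f_X$ is increasing.
\end{enumerate}
\end{definition}
The fourth order implies the second and the third, and each of these implies the first; see \cite{SS07}.

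\begin{definition}
A T-transform is a matrix $T=\omega I+(1-\omega)\Pi$, where $0\le\omega\le1$ and $\Pi$ interchanges two coordinates. Let $(p,\alpha)$ denote the $2\times n$ matrix with rows $p$ and $\alpha$. It chain majorizes $(q,\beta)$ if $(q,\beta)=(p,\alpha)T_1\cdots T_k$ for some T-transforms $T_1,\dots,T_k$.
\end{definition}
Every such product is doubly stochastic; see \cite{MOA11}. For $\gamma\ge0$, define the space
\[
\K_n^\gamma=\Big\{(p,\alpha):\ p_i,\alpha_i>0,\ \sum_ip_i=1,\ (p_i\alpha_i^\gamma-p_j\alpha_j^\gamma)(\alpha_i-\alpha_j)\le0\text{ for all }i,j\Big\}.
\]
These spaces shrink as $\gamma$ grows. We number the columns so that $\alpha_i$ is increasing and $p_i\alpha_i^\gamma$ is decreasing in $i$. We call $(p,\alpha)$ \emph{$\gamma$-balanced} if $p_i\alpha_i^\gamma$ is constant.

As in the distortion approach of \cite{NA17}, the comparison does not depend on the baseline. Put $t=\bar F^{-\lambda}(x)-1$, which increases from $0$ to $\infty$. Then $\bar F(x;\alpha,\lambda)=u(\alpha)$, where $u(\alpha)=\alpha/(\alpha+t)$. Let
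\begin{equation}\label{H}
\begin{gathered}
S_V=\sum_ip_iu(\alpha_i),\qquad g_V=\sum_ip_iu(\alpha_i)\big(1-u(\alpha_i)\big),\\
H_V(t)=\frac{g_V}{S_V}=1-\frac{\sum_ip_iu(\alpha_i)^2}{\sum_ip_iu(\alpha_i)}.
\end{gathered}
\end{equation}
Since $g_V=-t\,\partial S_V/\partial t$, we have $r_W(x)/r_V(x)=H_W(t)/H_V(t)$. The function $H_V$ does not change if the proportions are multiplied by a constant, so we may use unnormalized weights. Nor does it change if $t$ and all the tilts are multiplied by a constant. Hence all our examples can be moved into the range $\alpha_i\le1$ used by \cite{GY24}.

\begin{definition}
Let $C_n(\gamma)$ be the supremum of $H_W(t)/H_V(t)$ over $t>0$, $(p,\alpha)\in\K_n^\gamma$ and $(q,\beta)=(p,\alpha)P$ with $P$ doubly stochastic. Let $C_n^T(\gamma)$ be the same supremum restricted to $\gamma$-balanced matrices and to a single T-transform $P$.
\end{definition}
The supremum under chain majorization lies between $C_n^T(\gamma)$ and $C_n(\gamma)$. We prove every lower bound for the former and every upper bound for the latter.

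The first lemma is a standard combination of the inequalities of Jensen and Chebyshev. With $\chi=u$, it gives the usual stochastic ordering of \citet[Theorem 2(i)]{GY24}.

\begin{lemma}\label{icv}
Let $(p,\alpha)\in\K_n^0$ and $(q,\beta)=(p,\alpha)P$ with $P$ doubly stochastic. Then $\sum_lq_l\chi(\beta_l)\ge\sum_ip_i\chi(\alpha_i)$ for every increasing concave function $\chi$. In particular, $V\le_{\rm st}W$.
\end{lemma}
\begin{proof}
The sequences $p_i$ and $\chi(\alpha_i)$ are oppositely ordered, so
\[
q_l\chi(\beta_l)\ge\Big(\sum_iP_{il}p_i\Big)\Big(\sum_iP_{il}\chi(\alpha_i)\Big)\ge\sum_iP_{il}p_i\chi(\alpha_i).
\]
Now sum over $l$.
\end{proof}

The second lemma is behind all our lower bounds. It shows that one remote component lets a T-transform raise the smallest tilt at will, with almost no other effect.

\begin{lemma}\label{res}
Let $\gamma>0$, $n\ge3$, $0<\alpha_1\le\dots\le\alpha_{n-1}$ and $\beta>\alpha_1$. Let $V^\circ$ be the mixture with these $n-1$ tilts and weights $\alpha_i^{-\gamma}$. Let $W^\circ$ have the same weights, with the tilt $\alpha_1$ replaced by $\beta$. Then $C_n^T(\gamma)\ge H_{W^\circ}(t)/H_{V^\circ}(t)$ for every $t>0$.
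\end{lemma}
\begin{proof}
Add a component with a large tilt $\alpha_n=L$ and weight $L^{-\gamma}$. Apply the T-transform on coordinates $1$ and $n$ with $1-\omega=(\beta-\alpha_1)/(L-\alpha_1)$, so that $\beta_1=\beta$. As $L\to\infty$, the first weight of $W$ tends to $\alpha_1^{-\gamma}$, and the last weights of both $V$ and $W$ tend to $0$. Since $0<u<1$, it follows that $H_V(t)\to H_{V^\circ}(t)$ and $H_W(t)\to H_{W^\circ}(t)$.
\end{proof}

\section{Hazard ratios of the finite mixtures}\label{s3}

In this section, we measure the failure of the hazard rate order for a fixed exponent $\gamma$.

\subsection{Exponents up to one}

Theorem \ref{t1} shows that $\gamma=1$ is the smallest exponent for which the hazard ratio is bounded, and it locates the bound.

\begin{theorem}\label{t1}
Let $n\ge3$.
\begin{enumerate}
\item[\rm(i)] If $0<\gamma<1$, then $C_n^T(\gamma)=\infty$.
\item[\rm(ii)] $\displaystyle\frac{1+\sqrt{n-1}}2\le C_n^T(1)\le C_n(1)\le\frac{1+\sqrt n}2$.
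\end{enumerate}
\end{theorem}
\begin{proof}
For both lower bounds, we use Lemma \ref{res} with $t=1$, $\alpha_1=\eps$ and $\alpha_2=\dots=\alpha_{n-1}=B$, and let $\eps\to0$.

(i) Take $\beta=1$. The first component contributes at most $\eps^{1-\gamma}$ to $S_{V^\circ}$ and $g_{V^\circ}$, so $H_{V^\circ}\to1/(1+B)$. It dominates $W^\circ$, so $H_{W^\circ}\to1/2$. Hence $C_n^T(\gamma)\ge(1+B)/2$ for every $B$.

(ii) Take $\beta=\sqrt\eps$ and $B=\sqrt{n-1}$. The first component again dominates $W^\circ$, and now $H_{W^\circ}\to1$. As $n-2=B^2-1$,
\[
H_{V^\circ}\to\frac{1+(n-2)(1+B)^{-2}}{1+(n-2)(1+B)^{-1}}=\frac2{1+B}.
\]
This proves the lower bound.

For the upper bound, let $y_i=(\alpha_1+t)/(\alpha_i+t)$, $z_i=p_i\alpha_i/(p_1\alpha_1)\le1$ and $k=2/(1+\sqrt n)$. Then
\[
\sum_iz_iy_i(y_i-k)\ge1-k-(n-1)k^2/4=0,
\]
and therefore
\[
H_V=\big(1-u(\alpha_1)\big)\frac{\sum_iz_iy_i^2}{\sum_iz_iy_i}\ge k\big(1-u(\alpha_1)\big).
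\]
On the other hand, $H_W$ is a weighted mean of the numbers $1-u(\beta_l)$, and $\beta_l\ge\alpha_1$. Thus $H_W\le1-u(\alpha_1)\le H_V/k$.
\end{proof}

Example \ref{e1} illustrates Theorem \ref{t1}, which gives $2\le C_{10}(1)<2.09$.

\begin{example}\label{e1}
Let $n=10$ and $\alpha=(10^{-4},3,\dots,3,10^4)$, with weights $1/\alpha_i$. Apply the T-transform on the first and last coordinates with $1-\omega=10^{-6}$. At $t=1$, these weights give $S_V\approx3.000$, $g_V\approx1.500$, $S_W\approx102.00$ and $g_W\approx99.49$. Hence $r_W\approx1.95\,r_V$ at this point, although $V\le_{\rm st}W$.
\end{example}

\begin{remark}
Theorem \ref{t1}(ii) and Lemma \ref{icv} show that Theorem 6 of \cite{GY24} holds in neither direction for $n\ge3$. The lemma that takes them from two components to $n$ for the usual stochastic order concerns sums of one term per component, and the hazard rate is not such a sum.
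\end{remark}

\subsection{Exponents above one}

Theorem \ref{t2} gives the exact rate of growth, including the constant, for every larger exponent.

\begin{theorem}\label{t2}
Fix $\gamma>1$ and put $a=(\gamma-1)/(2\gamma)$. As $n\to\infty$, both $C_n^T(\gamma)$ and $C_n(\gamma)$ are asymptotic to $K_\gamma n^{1/(2\gamma)}$, where
\[
K_\gamma=\frac{a^{2a}(1-a)^{1-a}}{2(1+a)^{1+a}}.
\]
\end{theorem}
\begin{proof}
For $0<y<1$, let
\[
J(y)=\frac12\cdot\frac{1-y}{1+y}\Big(\frac{y^2}{1-y^2}\Big)^a.
\]
Since $(\log J)'(y)=2(a-y)/\{y(1-y^2)\}$, the maximum of $J$ is $J(a)=K_\gamma$.

\emph{Lower bound.} Put $R=a^2/(1-a^2)$ and $B=((n-2)/R)^{1/\gamma}$. For large $n$, apply Lemma \ref{res} with
\[
t=1,\qquad\alpha_1=\sqrt{R/B},\qquad\alpha_2=\dots=\alpha_{n-1}=\sqrt{RB},\qquad\beta=a.
\]
Scale the first weight to $1$. The other weights then add up to $R$. We obtain $S_{V^\circ}\to R$ and $g_{V^\circ}\sim2\sqrt{R/B}$, so $H_{V^\circ}\sim2R^{-a}n^{-1/(2\gamma)}$. Also,
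\[
H_{W^\circ}\to\frac{a/(1+a)^2}{a/(1+a)+R}=\frac{1-a}{1+a}.
\]
The ratio is therefore asymptotic to $J(a)n^{1/(2\gamma)}$.

\emph{Upper bound.} By scaling, assume $t=1$, and keep $\sum_ip_i=1$. For $L\ge1$, let $\ell_L$ and $\sigma_L$ be the total proportions of the tilts $\alpha_i\le1/L$ and $\alpha_i>L$, respectively. We first claim that
\begin{equation}\label{gl}
g_V\ge2(1+1/L)^{-2}\,\ell_L^{\,a}\,\sigma_L^{1-a}\,n^{-1/(2\gamma)}.
\end{equation}
We may assume $\ell_L,\sigma_L>0$. Then $p_1\le\ell_L$, so $\sum_ip_i\alpha_i^\gamma\le n\ell_L\alpha_1^\gamma$. By Jensen's inequality,
\[
(1+1/L)^2g_V\ge\ell_L\alpha_1+\sum_{\alpha_i>L}\frac{p_i}{\alpha_i}
\ge\ell_L\alpha_1+\frac{\sigma_L}{\alpha_1}\Big(\frac{\sigma_L}{n\ell_L}\Big)^{1/\gamma}.
\]
The arithmetic-geometric mean inequality now gives \eqref{gl}.

By \eqref{H}, the Cauchy--Schwarz inequality and Lemma \ref{icv}, we have $H_W\le1-S_W\le1-S_V$. Also $|S_V-\sigma_1|\le2g_V$, because $\min(u,1-u)\le2u(1-u)$. Using $g_V\le1/4$ and \eqref{gl} with $L=1$, we get
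\begin{equation}\label{crude}
Q:=\frac{H_W}{H_V}\le\frac{S_V(1-S_V)}{g_V}\le\frac{\sigma_1(1-\sigma_1)}{g_V}+3
\le2\sigma_1^a(1-\sigma_1)^{1-a}n^{1/(2\gamma)}+3.
\end{equation}

Consider any sequence of pairs $(V,W)$ with $n\to\infty$ along which $Qn^{-1/(2\gamma)}$ has a positive limit. By \eqref{crude}, we can pass to a subsequence on which $\sigma_1\to\sigma\in(0,1)$. Since $g_V\le H_V\le1/Q\to0$, also $S_V\to\sigma$. Choose $L=g_V^{-1/2}\to\infty$. The tilts in $(1/L,L]$ have total proportion at most $4Lg_V\to0$. Thus $\sigma_L\to\sigma$ and $\ell_L\to1-\sigma$, and \eqref{gl} yields
\begin{equation}\label{HV}
\liminf n^{1/(2\gamma)}H_V\ge2\Big(\frac{1-\sigma}\sigma\Big)^a.
\end{equation}

Lemma \ref{icv} with $\chi(y)=\min(y/L,1)$ shows that the tilts $\beta_l>\sqrt L$ have total proportion at least $\sigma_L-L^{-1/2}$. Put $c=(1-H_W)/2\le1/2$. By \eqref{H},
\[
c^2=\sum_lq_l\big(u(\beta_l)-c\big)^2\ge\sigma(1-c)^2-o(1).
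\]
Hence $\limsup H_W\le(1-\sqrt\sigma)/(1+\sqrt\sigma)$. Together with \eqref{HV}, this shows that the limit of $Qn^{-1/(2\gamma)}$ is at most $J(\sqrt\sigma)\le K_\gamma$.
\end{proof}

\section{Hazard rate order of the finite mixtures}\label{s4}

In this section, we find the number of components at which the hazard rate order is lost. For $\gamma>2$ and $m>0$, differentiation gives
\begin{equation}\label{max}
\max_{v>0}v^{1-\gamma}(v-m)=\frac{(2/m)^{\gamma-2}}{\Lambda(\gamma)},\qquad\text{attained at }v=\frac{m(\gamma-1)}{\gamma-2}.
\end{equation}
We also have $\Lambda(3)=8$ and
\begin{equation}\label{dL}
(\log\Lambda)'(\gamma)=\log\frac{2(\gamma-1)}{\gamma-2}.
\end{equation}

Theorem \ref{t3} shows that, for $\gamma\ge3$, one T-transform and arbitrary doubly stochastic matrices have the same threshold.

\begin{theorem}\label{t3}
Let $\gamma\ge3$ and $n\ge2$. The following statements are equivalent.
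\begin{enumerate}
\item[\rm(i)] $n\le2+\Lambda(\gamma)$.
\item[\rm(ii)] $V_n(p,\alpha)\le_{\rm hr}W_n(q,\beta)$ whenever $(p,\alpha)\in\K_n^\gamma$ and $(q,\beta)=(p,\alpha)P$ for a doubly stochastic matrix $P$.
\item[\rm(iii)] $V_n(p,\alpha)\le_{\rm hr}W_n(q,\beta)$ whenever $(p,\alpha)$ is $\gamma$-balanced and $(q,\beta)=(p,\alpha)T$ for a T-transform $T$.
\end{enumerate}
The implication from {\rm(iii)} to {\rm(i)} holds for every $\gamma>2$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(\gamma)$. Clearly (ii) implies (iii).

Suppose that $\gamma>2$ and $n-2>\Lambda$. In Lemma \ref{res}, take $\alpha_1=1$ and $\alpha_2=\dots=\alpha_{n-1}=2(\gamma-1)/(\gamma-2)$, with weights $p_i=\alpha_i^{-\gamma}$. By \eqref{max},
\[
\sum_{i<n}p_i\alpha_i(\alpha_i-2)=-1+\frac{n-2}{\Lambda}>0,
\qquad\text{so}\qquad m:=\frac{\sum_{i<n}p_i\alpha_i^2}{\sum_{i<n}p_i\alpha_i}>2.
\]
Take $\beta=m/2$. Since $\beta(\beta-m)<1-m$, the corresponding ratio $m'$ for $W^\circ$ is less than $m$. By \eqref{H}, $t(1-H_{V^\circ}(t))\to m$ and $t(1-H_{W^\circ}(t))\to m'$ as $t\to\infty$. Lemma \ref{res} gives $C_n^T(\gamma)>1$, so (iii) fails.

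It remains to prove that (i) implies (ii). We write the required inequality as a sum over the columns of $P$. At most one column turns out to contribute a negative amount, and the other columns make up for it.

\medskip\noindent\emph{Step 1: Reformulation.}
Fix $t>0$ and divide $p$ and $q$ by $p_1$, so that $p_1=1$. Define
\[
v(\alpha)=\frac{u(\alpha)}{u(\alpha_1)},\qquad v_i=v(\alpha_i)=1+w_i,\qquad\rho_i=\frac{\alpha_i+t}{\alpha_1+t},\qquad d=w_2.
\]
The function $v$ is increasing and concave, and $w_1=0$. Since $\alpha_i/\alpha_1=\rho_iv_i$ and $\rho_i\ge1$ is increasing in $i$,
\begin{equation}\label{cls}
p_iv_i^\gamma\text{ is decreasing in }i,\qquad p_i\le\rho_ip_i\le v_i^{-\gamma}.
\end{equation}
Let $M=\sum_ip_iv_i^2/\sum_ip_iv_i\ge1$ and $\phi(y)=y(y-M)$. Then $\sum_ip_i\phi(v_i)=0$. By \eqref{H}, the inequality $H_W(t)\le H_V(t)$ is equivalent to $\sum_lq_l\phi(v(\beta_l))\ge0$. For a probability vector $\pi$, put
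\[
e=\sum_i\pi_iw_i,\qquad b=v\Big(\sum_i\pi_i\alpha_i\Big),\qquad
\Delta(\pi)=\sum_i\pi_ip_i\big(\phi(b)-\phi(v_i)\big).
\]
Note that $b\ge1+e$ and $e\ge(1-\pi_1)d$. The rows of $P$ sum to one, so we must show that the sum of $\Delta(\pi)$ over the columns $\pi$ of $P$ is nonnegative.

We use two decreasing functions of $w\ge0$. With $\xi=\gamma w/3$, they are
\[
\psi(w)=\frac1{(1+\xi)^3},\qquad\delta(w)=\frac1{\gamma(1+\xi+\xi^2/3)}.
\]
They satisfy $(1-\psi(w))\delta(w)=w\psi(w)$. Bernoulli's inequality and \eqref{cls} give $p_j\le\psi(w_j)$. Finally, put
\[
A_j=M-2+\delta(w_j),\qquad A=A_2,\qquad D=\gamma d/3,
\]
so that $A_j\le A$ for $j\ge2$.

\medskip\noindent\emph{Step 2: Bounds on $M$.} We prove three claims.
\begin{enumerate}
\item[(a)] If $M\le2$, then $M\le2-1/\gamma+5d/9$.
\item[(b)] If $M>2$, then $v_2>M$, $A\le1/4$, and $\rho_jw_j(M-2)\le2(d-1)/d$ for all $j\ge2$.
\item[(c)] In both cases, $M\le(2-1/\gamma)v_2$ and $A\le d/3$.
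\end{enumerate}
Let $\tau_i=p_i\phi(v_i)$, so that $M-1=\sum_{i\ge2}\tau_i$.

\emph{Proof of (a).} By \eqref{max}, \eqref{cls} and $n-2\le\Lambda$,
\[
M-1\le p_2v_2^\gamma\big[v_2^{1-\gamma}(v_2-M)+(2/M)^{\gamma-2}\big].
\]
The bracket is thus nonnegative. As $p_2v_2^\gamma\le1$, we get
\begin{equation}\label{Meq}
M-1\le v_2^{1-\gamma}(v_2-M)+(2/M)^{\gamma-2}.
\end{equation}
Put $s=\gamma d$ and $h=1/\gamma$. There is nothing to prove if $s\ge9/5$. Otherwise, let $\kappa=h(1-5s/9)\in(0,1/\gamma]$. The left side of \eqref{Meq} increases strictly in $M$, and the right side decreases. It therefore suffices to prove the reverse inequality at $M=2-\kappa$, namely
\begin{equation}\label{rev}
(1-\kappa/2)^{2-\gamma}\le1-\kappa+v_2^{1-\gamma}(1-d-\kappa).
\end{equation}
For $0\le\kappa\le1/\gamma$, we have $(1-\kappa/2)^{2-\gamma}\le1+\frac23(\gamma-2)\kappa$. By convexity, this needs checking only at $\kappa=1/\gamma$. There, the inequalities $2y/(2+y)\le\log(1+y)\le y$ for $y\ge0$ give
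\[
(\gamma-2)\log\frac{2\gamma}{2\gamma-1}\le\frac{\gamma-2}{2\gamma-1}\le\log\Big(1+\frac{2(\gamma-2)}{3\gamma}\Big).
\]
So \eqref{rev} follows from $\frac13(2\gamma-1)\kappa v_2^{\gamma-1}\le1-d-\kappa$. Since $v_2^{\gamma-1}\le\exp((1-h)s)$, this in turn follows from
\begin{equation}\label{hs}
(2-h)\big(1-\tfrac59s\big)\exp\big((1-h)s\big)\le3-3h-\tfrac43hs.
\end{equation}
For fixed $s$, the left side is convex in $h\in[0,1/3]$ and the right side is linear, so we check the two endpoints. At $h=0$, the left side is at most $\frac{10}9\exp(4/5)<3$. At $h=1/3$, we use $\exp(2s/3)\le(3+s)/(3-s)$ and
\[
\big(2-\tfrac49s\big)(3-s)-\tfrac53\big(1-\tfrac59s\big)(3+s)=1-\tfrac{20}9s+\tfrac{37}{27}s^2>0,
\]
the discriminant being $-44/81$. This proves \eqref{hs} and hence (a).

\emph{Proof of (b).} Now $\tau_i\le1/\Lambda$ for every $i$, by \eqref{max} and \eqref{cls}. Hence $M-1\le\tau_j+1$, that is, $0<M-2\le\tau_j$ for all $j\ge2$. In particular $v_2>M$ and $d>1$. By \eqref{cls},
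\begin{equation}\label{tau}
M-2\le\tau_2\le\rho_2\tau_2\le2^{3-\gamma}\frac{d-1}{(1+d)^2},\qquad
\rho_jw_j\tau_j\le v_j^{3-\gamma}\le2^{3-\gamma}\quad(j\ge2).
\end{equation}
Since $\gamma\ge3$, we have $\delta(d)\le(1+d)^{-2}$, and so $A\le d/(1+d)^2\le1/4$.

For $j=2$, \eqref{tau} gives $\rho_2d(M-2)\le d(d-1)/(1+d)^2\le(d-1)/d$. For $j\ge3$, we have
\[
M-2\le\tau_2+\tau_j-1/\Lambda\le\Lambda\tau_2\tau_j,
\]
where the last step uses $(1-\Lambda\tau_2)(1-\Lambda\tau_j)\ge0$. By \eqref{dL}, $4^{3-\gamma}\Lambda\le8$ for $\gamma\ge3$. Thus \eqref{tau} gives
\[
\rho_jw_j(M-2)\le\frac{8(d-1)}{(1+d)^2}\le\frac{2(d-1)}d.
\]

\emph{Proof of (c).} The bound on $M$ is immediate from (a) and (b). If $M>2$, then $A\le1/4<d/3$. If $M\le2$ and $D\ge3/5$, then $\psi(d)<1/4$, so $A\le\delta(d)\le d/3$. If $M\le2$ and $D\le3/5$, then (a) gives
\[
A\le\frac{5d}9-\frac1\gamma+\delta(d)=\frac{5d}9-\frac d3\cdot\frac{3+D}{3+3D+D^2}\le\frac{5d}9-\frac{2d}9=\frac d3.
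\]

\medskip\noindent\emph{Step 3: Columns with $e\ge A$.} We show that
\begin{equation}\label{good}
\Delta(\pi)\ge\big(1-\psi(d)\big)\,\pi_1\,e\,(e-A)\ge0\qquad\text{if }e\ge A.
\end{equation}
Let $c_i=p_i(v_i+1+e-M)$, so that $c_1=2+e-M$ and $c_j=p_j(w_j+c_1)$. For the moment, assume only that $c_1\ge0$. Then $\phi$ is increasing on $[1+e,\infty)$, and $\phi(b)\ge\phi(1+e)$. Since $\sum_i\pi_i(e-w_i)=0$, for every index $k$ we have
\begin{equation}\label{ck}
\Delta(\pi)\ge\sum_i\pi_i(e-w_i)c_i=\sum_i\pi_i(e-w_i)(c_i-c_k).
\end{equation}
Moreover, for $j\ge2$,
\begin{equation}\label{c1j}
c_1-c_j\ge c_1-\psi(w_j)(w_j+c_1)=\big(1-\psi(w_j)\big)(e-A_j).
\end{equation}

Now let $e\ge A$. Then $c_1\ge\delta(d)>0$, and the right side of \eqref{c1j} is at least $(1-\psi(d))(e-A)$. If $e\le d$, take $k=1$ in \eqref{ck}. The numbers $\pi_j(w_j-e)$, $j\ge2$, are nonnegative and add up to $\pi_1e$, which gives \eqref{good}.

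If $e>d$, then $M-1-e\le(1-1/\gamma)v_2$ by (c). Hence $y^{-\gamma}(y+1+e-M)$ is positive and decreasing for $y\ge v_2$. By \eqref{cls}, $c_2\ge\dots\ge c_n$. Let $k\ge2$ be the last index with $w_k\le e$. Every term of the last sum in \eqref{ck} is then nonnegative, and the term $i=1$ gives \eqref{good}.

\medskip\noindent\emph{Step 4: The exceptional column.}
If every column has $e\ge A$, we are done. Otherwise, fix a column $\pi$ with $e<A$ and put $\eps=1-\pi_1$. Then
\[
0\le\eps d\le e<A\le d/3,
\]
so $d>0$ and $\eps<1/3$. The first entries of the other columns add up to $\eps$. For each of these columns, the quantity corresponding to $e$ is therefore at least $(1-\eps)d>A$. By \eqref{good}, their total contribution is at least
\begin{equation}\label{G}
G=\eps\big(1-\psi(d)\big)(d-\eps d)(d-\eps d-A).
\end{equation}
It remains to prove $-\Delta(\pi)\le G$.

\emph{Case I: $M\le2$.} Here $c_1\ge0$, so \eqref{ck} with $k=1$ and \eqref{c1j} apply. For $j\ge2$, we have $0<w_j-e\le w_j$ and $A_j-e\le(1-3\eps)A_j^+$, where $A_j^+=\max(A_j,0)$. Hence
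\[
-\Delta(\pi)\le\eps(1-3\eps)\max_{j\ge2}w_j\big(1-\psi(w_j)\big)A_j^+.
\]
Let $\eta=1-\gamma(2-M)$ and $D_0=\min(D,3/5)$. From $A>0$, $M\le2$ and (a), we get $0<\eta\le\frac53D_0\le1$. With $\xi=\gamma w_j/3$ and $X=\xi/(1+\xi)$,
\begin{align*}
w_j\big(1-\psi(w_j)\big)A_j
&=w_j^2\psi(w_j)\big[1-(1-\eta)(1+\xi+\xi^2/3)\big]\\
&\le\frac9{\gamma^2}X^2(\eta-X)\le\frac9{\gamma^2}\cdot\frac{4\eta^3}{27}\le\frac9{\gamma^2}\cdot\frac{500}{729}D_0^3.
\end{align*}
On the other hand, $1-(1+D)^{-3}$ is increasing and concave in $D$, and it exceeds $3/4$ at $D=3/5$. Thus $1-\psi(d)\ge\frac54D_0$. Using $A\le d/3$ in \eqref{G}, we obtain
\[
G\ge\eps(1-3\eps)\,\frac23d^2\big(1-\psi(d)\big)\ge\eps(1-3\eps)\,\frac9{\gamma^2}\cdot\frac56D_0^3.
\]
Since $500/729<5/6$, it follows that $-\Delta(\pi)\le G$.

\emph{Case II: $M>2$.} A direct calculation gives $v'(\alpha_1)(\alpha_j-\alpha_1)=\rho_jw_j$. By concavity of $v$, we have $b-1\le\sum_{j\ge2}\pi_j\rho_jw_j$. Convexity of $\phi$ and (b) now give
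\[
\phi(1)-\phi(b)\le(M-2)(b-1)\le\eps\,\frac{2(d-1)}d.
\]
For $j\ge2$, we use $\phi(b)\ge-M^2/4$ and $v_j>M>2$ to get
\[
p_j\big(\phi(v_j)-\phi(b)\big)\le p_j(v_j-M/2)^2\le v_j^{-3}(v_j-1)^2\le4/27.
\]
Since $d+2/d\ge2\sqrt2$, these bounds yield
\[
-\Delta(\pi)\le\eps\big[(d-1)+3-2\sqrt2+\tfrac4{27}\big]\le\eps\big[(d-1)+0.32\big].
\]
By (b), $d>1$ and $\eps d<A\le1/4$. In particular $\psi(d)\le1/8$, and
\[
G\ge\tfrac78\eps\big(d-\tfrac14\big)\big(d-\tfrac12\big)\ge\eps\big[(d-1)+\tfrac{21}{64}\big]\ge-\Delta(\pi).
\]
Thus $H_W(t)\le H_V(t)$ for every $t>0$, and (ii) holds.
\end{proof}

For $\gamma=3,4,5,6$, the largest admissible numbers of components are $10$, $29$, $77$ and $197$. Example \ref{e2} shows the failure just beyond the first of these.

\begin{example}\label{e2}
Let $n=11$ and $\alpha=(1,4,\dots,4,10^{10})$, with weights $\alpha_i^{-3}$. Apply the T-transform on the first and last coordinates for which $\beta_1=1.04$. At $t=1000$, we find
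\[
t/H_V(t)\approx1002.0759,\qquad t/H_W(t)\approx1002.0750.
\]
Hence $r_W>r_V$ at this point. By Theorem \ref{t3}, there is no such example in $\K_n^3$ with $n\le10$.
\end{example}

Corollary \ref{c1} restates the threshold as a bound on the exponent.

\begin{corollary}\label{c1}
For $n\ge10$, let $\gamma_n\ge3$ be the unique solution of $\Lambda(\gamma)=n-2$. Then, for $\gamma\ge0$, chain majorization implies $V\le_{\rm hr}W$ for all $(p,\alpha)\in\K_n^\gamma$ if and only if $\gamma\ge\gamma_n$. As $n\to\infty$,
\[
\gamma_n=\log_2n-\log_2\log_2n+\log_2(4/\mathrm e)+o(1).
\]
\end{corollary}
\begin{proof}
By \eqref{dL}, $\Lambda$ increases strictly to infinity on $(2,\infty)$. Theorem \ref{t3} settles every $\gamma>2$. The failure for $\gamma\le2$ follows because the spaces $\K_n^\gamma$ are nested. The expansion follows from $\Lambda(\gamma)\sim\mathrm e\,\gamma\,2^{\gamma-2}$.
\end{proof}

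\begin{remark}
For T-transforms with different structures, \citet[Corollary 6]{GY24} require the rows of every intermediate matrix to be oppositely ordered. Theorem \ref{t3} imposes a condition on the initial matrix only.
\end{remark}

\section{Reversed hazard rate and likelihood ratio orders of the finite mixtures}\label{s5}

In this section, we show that the conclusion of Theorem \ref{t3} cannot be strengthened to the likelihood ratio order, however large $\gamma$ is. Theorem \ref{t4} gives one vector of tilts for which every decreasing vector of proportions fails.

\begin{theorem}\label{t4}
Let $n\ge3$, $\alpha=(1,\dots,1,4,12)$ and $p_1\ge\dots\ge p_n>0$. Let $(q,\beta)=(p,\alpha)T$, where $T$ acts on the last two coordinates with $\omega=1/2$. Then $V$ and $W$ are comparable in neither the reversed hazard rate order nor the likelihood ratio order.
\end{theorem}
\begin{proof}
Let $m_k=\sum_ip_i\alpha_i^{-k}$ and $m_k'=\sum_iq_i\beta_i^{-k}$. On the $t$ scale, $F_V=m_1t-m_2t^2+O(t^3)$ as $t\to0$, and similarly for $F_W$. Hence $V\le_{\rm rh}W$ would require $m_2'/m_1'\le\mu$, where $\mu=m_2/m_1$. Since the proportions are decreasing,
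\[
\mu\ge\frac1{1+1/4+1/12}=\frac34.
\]
Also $\beta_{n-1}=\beta_n=8$, so
\[
m_1'-m_1=-\frac{p_{n-1}}8+\frac{p_n}{24}\le-\frac{p_{n-1}}{12},\qquad m_2'-m_2\ge-\frac{3p_{n-1}}{64}.
\]
It follows that $m_2'-\mu m_1'\ge p_{n-1}/64>0$, and $V\le_{\rm rh}W$ fails. The opposite order also fails, because the distributions are distinct and $V\le_{\rm st}W$ by Lemma \ref{icv}. Finally, the likelihood ratio order implies the reversed hazard rate order.
\end{proof}

\section{Concluding remarks}\label{s6}

We have studied MPHR mixtures with heterogeneous proportions and tilts, under the condition that $p_i\alpha_i^\gamma$ is ordered oppositely to $\alpha_i$. The usual stochastic order holds already for $\gamma=0$. The hazard rate order needs an exponent of about $\log_2n$, and for fixed $\gamma\ge1$ the worst hazard ratio grows like $n^{1/(2\gamma)}$. Once $n\ge3$, no exponent guarantees the reversed hazard rate or likelihood ratio order.

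Two questions are left open. We have not determined the exact value of $C_n(1)$ within the interval of Theorem \ref{t1}, whose length is less than $1/(4\sqrt{n-1})$. We have also proved sufficiency in Theorem \ref{t3} only for $\gamma\ge3$. For $3\le n\le9$, the exponent $3$ is enough, but we have not found the least exponent.

\end{document}
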